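Claude

*Autonomous unpublished manuscript*

*Research article*

# Wavelet estimation in the convolution structure density model when the noise is unknown

**Abstract:** In the model $Z=X+\varepsilon Y$ with $P\{\varepsilon=1\}=\alpha<1$, the existing estimators of the density $f$ of $X$ use both $\alpha$ and the noise density $g$, although their rates depend on neither. We ask whether this information is needed when $f$ is supported in a known interval $[-L,L]$ and $g$ is only assumed to satisfy $|g^{ft}(t)|\le Ae^{-\rho(|t|)}$, with $A>1$ and $\rho$ continuous, nondecreasing and zero at the origin. The model is identifiable exactly when $\int_1^\infty\rho(t)t^{-2}dt=\infty$. For $0<\alpha<1$, bounded densities in a sufficiently large Besov ball and $\rho(t)=\gamma t$, the minimax $L^p$ risk ($1\le p<\infty$) equals, up to logarithms,
$$n^{-\min\{\theta,\ \frac2\pi\arctan e^{-\pi L/(2\gamma)}\}},$$
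where $\theta$ is the exponent for error-free data. A data-driven wavelet estimator attains this rate without knowing $\alpha$, $g$, $\gamma$ or the smoothness of $f$. Adapting to $\gamma$ and $L$ together is in general impossible. We also give two-sided bounds for all concave sublinear $\rho$ in the identifiable range.

**Keywords:** wavelets; Besov spaces; generalized deconvolution model; unknown noise; analytic continuation; adaptivity

**Mathematics Subject Classification:** 42C40, 62G07, 62G20

## 1. Introduction and preliminary

Deconvolution methods usually need the law of the errors, which is seldom available. This paper shows that it can often be dispensed with when some unlabelled part of the sample is free of error.

We observe independent copies $Z_1,\dots,Z_n$ of
$$Z=X+\varepsilon Y. \tag{1.1}$$
Here $X,Y,\varepsilon$ are independent, $X$ and $Y$ have densities $f$ and $g$ on $\mathbb R$, and $\varepsilon$ is a Bernoulli variable with mean $\alpha$. The density of $Z$ is
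$$h=F+b,\qquad F:=(1-\alpha)f,\qquad b:=\alpha f*g. \tag{1.2}$$
We write $f^{ft}(t)=\int f(x)e^{-itx}dx$.

For $\alpha=0$ the data are direct, and the rates on Besov classes are due to Donoho et al. [6] and Goldenshluger and Lepski [8]. The case $0<\alpha<1$ goes back to Hesse [11]. Lepski and Willer [15, 16] proved lower bounds and constructed adaptive kernel estimators. Wavelet estimators were studied by Liu and Wu [17], Cao and Zeng [4], and Cao [3], who treated bounded, compactly supported densities in Besov balls. These estimators divide by $1-\alpha+\alpha g^{ft}$, which is assumed to be known and, for $\alpha<1$, bounded away from zero.

Unknown noise has been studied for $\alpha=1$. Johannes [13] used an additional sample of errors. Without one, Butucea and Matias [2] allowed an unknown scale, Delaigle and Hall [5] relied on symmetry of the noise, and Meister [19] assumed that $g^{ft}$ is known near the origin. Gassiat et al. [7] used the dependence between the coordinates of a multivariate signal. The rates in [7, 19] are logarithmic. Closest in spirit to our identification argument are Schwarz and Van Bellegem [20], who identified a Gaussian noise level from the absence of signal on a set of positive measure.

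For $\alpha<1$, the rate in [3] involves neither $\alpha$ nor $g$. *Does the estimator have to know them?* To our knowledge this has not been considered. The compact support assumed in [3] suggests an approach. Outside $[-L,L]$ the density $h$ equals $b$, which is at least as smooth as $g$. One may therefore continue $b$ into $[-L,L]$ and subtract it, much as physicists subtract a background using sidebands.

The analytic tools are classical: Carleman-type formulas [1], the logarithmic integral and multipliers of exponential type [12, 14]. Power laws for analytic continuation from inexact values are discussed in [9, 21]. Our contribution is the statistical theory for (1.1). In particular, the lower bounds have to respect the fact that $F$ and $b$ come from the same $f$ and from a nonnegative $g$.

A *weight* is a continuous nondecreasing function $\rho$ on $[0,\infty)$ with $\rho(0)=0$. For a fixed $A>1$, let
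$$\mathcal G(\rho):=\{g\text{ a density}:\ |g^{ft}(t)|\le Ae^{-\rho(|t|)}\text{ for all }t\},$$
and write $\mathcal G_\gamma$ when $\rho(t)=\gamma t$. The class $\mathcal G_\gamma$ contains all location-scale mixtures of Cauchy densities with scales at least $\gamma$. It also contains all Gaussian mixtures with variances at least $\gamma^2/(2\ln A)$. The symbols $\lesssim$, $\gtrsim$ and $\sim$ hide positive constants that do not depend on $n$, $f$ or $g$.

Let $\phi$ be a compactly supported, $\ell$-regular orthonormal scaling function with wavelet $\psi$. Put $\phi_{jk}=2^{j/2}\phi(2^j\cdot-k)$ and
$$K_j(x,z)=\sum_k\phi_{jk}(x)\phi_{jk}(z),\qquad P_jf=\int K_j(\cdot,z)f(z)dz,\qquad c_\phi=\sup_x\sum_k\phi(x-k)^2\ge1 .$$
Throughout, $0<s<\ell$, $r,q\in[1,\infty]$, $1\le p<\infty$ and $\sigma:=(s-\frac1r)_+$. The class of [3] is
$$\mathcal F(L):=\{f\text{ a density}:\ \operatorname{supp}f\subseteq[-L,L],\ \|f\|_{B^s_{r,q}}\le M,\ \|f\|_\infty\le M\}.$$

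**Lemma 1.1.** *For $f\in\mathcal F(L)$, any $\alpha$ and any $g$, one has $\|h\|_\infty\le M$ and*
$$\|P_jh-h\|_r\lesssim2^{-js},\qquad\|P_jh-h\|_1\lesssim2^{-js},\qquad\|P_jh-h\|_\infty\lesssim2^{-j\sigma}.$$

These are standard approximation bounds [10]. They apply to $h$ because Besov norms are equivalent to translation-invariant norms and $h$ is an average of translates of $f$. The second bound uses the compact support of $f$. The third uses $B^s_{r,q}\hookrightarrow B^\sigma_{\infty,\infty}$ if $\sigma>0$, and boundedness if $\sigma=0$.

For a given $\alpha$, define
$$\mathcal R_n(\widehat f;\mathcal F,\mathcal G):=\sup_{f\in\mathcal F,\,g\in\mathcal G}\big(E\|\widehat f-f\|_p^p\big)^{1/p},\qquad\mathcal R_n^*(\rho):=\inf_{\widehat f}\mathcal R_n(\widehat f;\mathcal F(L),\mathcal G(\rho)).$$
The estimators in the infimum may use $\alpha$.

### 1.1. Data-driven estimator and main results

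Two exponents will compete. The first is the exponent of [3] for $\alpha<1$:
$$\theta:=\begin{cases}\frac s{2s+1},&p\le r(2s+1);\\[2pt] \frac{sr}p,&p>r(2s+1),\ s\le\frac1r;\\[2pt] \frac{s-1/r+1/p}{2(s-1/r)+1},&p>r(2s+1),\ s>\frac1r.\end{cases}$$
The second is $\frac12\omega(L/\gamma)$, where
$$\omega(a):=\frac4\pi\arctan e^{-\pi a/2}=\frac2\pi\arcsin\frac1{\cosh(\pi a/2)}.$$
The function $\omega$ decreases from $\omega(0)=1$ to $\omega(\infty)=0$, and $|\omega'|\le1$. It also governs analytic continuation along a half-strip [21].

We use a selection rule of Goldenshluger–Lepski type, as in [3, 8]. Given finitely many real numbers $T_k$ and nondecreasing thresholds $Q_k>0$, put
$$\widehat R_k:=\max_{k'\ge k}\big[|T_k-T_{k'}|-2Q_{k'}\big]_+ .$$
Let $\widehat k$ be the smallest minimizer of $\widehat R_k+2Q_k$, and set $\operatorname{Sel}(T_k,Q_k):=T_{\widehat k}$. Fix $n\ge3$ and
$$\kappa:=\sqrt{2Mc_\phi(2p+1)}+\tfrac43c_\phi(2p+1).$$

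*Estimating $h$.* For $j\in\mathcal H:=\{j\ge0:2^j\le n/\ln n\}$, let
$$\widehat h_j(x):=\frac1n\sum_{i=1}^nK_j(x,Z_i),\qquad U_j:=\kappa\sqrt{\frac{2^j\ln n}n},\qquad\widehat h(x):=\operatorname{Sel}(\widehat h_j(x),U_j).$$

*Estimating $b$.* For $\Lambda,\tau,\lambda>0$, let $E_\Lambda:=\{t\in\mathbb R:|t|\ge\Lambda\}$ and, with principal branches,
$$\Xi(z):=\frac{\cosh(\pi z/2\tau)}{\cosh(\pi\Lambda/2\tau)},\qquad\Psi(z):=\frac2\pi\arccos\Xi(z),\qquad\vartheta(t):=\frac2\pi\operatorname{sgn}(t)\operatorname{arccosh}\Xi(t)\quad(t\in E_\Lambda).$$
The continuation kernel is
$$D(x,t):=e^{\lambda\Psi(x)}\,\frac{\sin\lambda\vartheta(t)}{\pi(t-x)}\,I_{E_\Lambda}(t),\qquad|x|<\Lambda. \tag{1.3}$$
Take $\lambda=\frac12\ln n$, $\Lambda=L+1/\ln n$ and $N=\lceil\ln n\rceil$. For $1\le k<N$, put $\omega_k=1-k/N$, define $\tau_k$ by $\omega(\Lambda/\tau_k)=\omega_k$, and let $D_k$ be the kernel (1.3) with $\tau=\tau_k$. For $|x|\le L$, set
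$$\widehat b_k(x):=\frac1n\sum_{i=1}^nD_k(x,Z_i),\qquad V_k:=2\kappa\,n^{-\omega_k/2}\ln n,\qquad\widehat b(x):=\operatorname{Sel}(\widehat b_k(x),V_k).$$

*Estimating $f$.* Finally, let
$$\widehat F:=\min\{M,(\widehat h-\widehat b)_+\}I_{[-L,L]},\qquad\widehat f_n:=\min\Big\{M,\ \widehat F\Big/\!\int\widehat F\Big\}, \tag{1.4}$$
with $\widehat f_n=0$ if $\widehat F=0$ almost everywhere. Besides the data, $\widehat f_n$ uses only $\phi$, $L$, $M$ and $p$.

Below, "$M$ is large" means $M\ge M_0$, where the constant $M_0$ is specified before Proposition 2.3.

**Theorem 1.1.** *Let $\rho$ be a weight.*

*(i) Suppose $\int_1^\infty\rho(t)t^{-2}dt=\infty$. Among all $\alpha\in[0,1)$, all densities $f$ supported in $[-L,L]$ and all $g\in\mathcal G(\rho)$, the density $h$ determines $\alpha$ and $f$. It also determines $g$ if $\alpha>0$.*

*(ii) Suppose the integral is finite, $0<\alpha<1$ and $M$ is large. Then two pairs in $\mathcal F(L)\times\mathcal G(\rho)$ with different first components give the same $h$.*

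**Theorem 1.2.** *For every $\gamma>0$ there is a constant $C$ such that, for all $\alpha\in[0,1)$ and $n\ge3$,*
$$\mathcal R_n(\widehat f_n;\mathcal F(L),\mathcal G_\gamma)\le\frac C{1-\alpha}\Big\{\Big(\frac{\ln n}n\Big)^{\theta}(\ln n)^{\iota/p}+n^{-\omega(L/\gamma)/2}\ln n\Big\},$$
*where $\iota=1$ if $p=r(2s+1)$ and $\iota=0$ otherwise.*

**Theorem 1.3.** *Let $0<\alpha<1$ and let $M$ be large.*

*(i) For every weight, $\mathcal R_n^*(\rho)\gtrsim n^{-\theta}$.*

*(ii) Let $0<L_0\le L$ and $0<\gamma\le\gamma_1$. There is a constant $C$ such that, for large $n$, every estimator satisfies*
$$\max\big\{\mathcal R_n(\widehat f;\mathcal F(L_0),\mathcal G_\gamma),\ \mathcal R_n(\widehat f;\mathcal F(L),\mathcal G_{\gamma_1})\big\}\ge n^{-\omega(L/\gamma)/2}(\ln n)^{-C}.$$

With $L_0=L$ and $\gamma_1=\gamma$, Theorem 1.3 shows that $\widehat f_n$ is minimax up to logarithmic factors.

It remains to consider noise classes that are identifiable but not analytic. Define
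$$J(y,\lambda):=\frac2\pi\int_0^\infty\frac{\min\{\rho(t),\lambda\}}{t^2+y^2}\,dt .$$
For a nonzero concave weight and $\lambda>0$, the function $J(\cdot,\lambda)$ decreases continuously from $\infty$ to $0$. Let $y_n(\Lambda)$ be the solution of $J(y,\ln n)=\Lambda$.

**Theorem 1.4.** *Let $\rho$ be a concave weight with $\rho(t)/t\to0$ and $\int_1^\infty\rho(t)t^{-2}dt=\infty$. Let $0<\alpha<1$ and let $M$ be large. Whenever $0<L'<L<L''$, there are $c,C>0$ such that, for large $n$,*
$$e^{-Cy_n(L')}\le\mathcal R_n^*(\rho)\le e^{-cy_n(L'')}.$$
*The upper bound is attained by an estimator that uses $\rho$ and $s$, but not $\alpha$.*

**Corollary 1.1.** *Let $0<\alpha<1$ and let $M$ be large.*

*(i) If $\rho$ is a weight with $\rho(t)/t\to\gamma\in[0,\infty]$, then*
$$\lim_{n\to\infty}\frac{-\ln\mathcal R_n^*(\rho)}{\ln n}=\min\Big\{\theta,\ \frac2\pi\arctan e^{-\pi L/(2\gamma)}\Big\}.$$

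*(ii) If $\rho(t)=\gamma t/\ln(e+t)$ with $\gamma>0$, then $\mathcal R_n^*(\rho)=\exp\big\{-(\ln n)^{e^{-\pi L/(2\gamma)}+o(1)}\big\}$.*

**Remark 1.1.** *If $L/\gamma<\frac2\pi\ln\cot\frac{\pi\theta}2$ and $p\ne r(2s+1)$, Theorem 1.2 gives the rate of Theorem 1.2 in [3], although $\alpha$ and $g$ are unknown and $1-\alpha+\alpha g^{ft}$ may vanish. For Gaussian mixtures with variances bounded below, this holds for every $L$. On the line $p=r(2s+1)$ we keep an extra logarithm. It is not stated in [3], but the sum bounded in (3.6) there also has about $\ln n$ equal terms on that line.*

**Remark 1.2.** *For $\rho(t)=t^a$, the error-free exponent holds if $a>1$ and identifiability fails if $a<1$. Cauchy-type noise is the borderline case, where the exponent can depend on the length of the support.*

**Remark 1.3.** *Suppose that $\omega(L_0/\gamma)$ and $\omega(L/\gamma_1)$ exceed $2\theta$, while $\omega(L/\gamma)<2\theta$. Each of the two classes in Theorem 1.3(ii) then admits the error-free exponent, but no estimator attains it on both. Hence $L$ cannot be removed from the inputs of $\widehat f_n$.*

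## 2. Four propositions

The first two propositions bound the errors of $\widehat h$ and $\widehat b$. The third is used in the lower bounds, and the fourth concerns concave weights.

**Lemma 2.1.** *If $B\ge0$ and $|T_{k'}-T|\le B+Q_{k'}$ for all $k'\ge k$, then $|T_{\widehat k}-T|\le5(B+Q_k)$.*

*Proof.* The hypothesis gives $\widehat R_k\le2B$. If $\widehat k\le k$, then $|T_{\widehat k}-T_k|\le\widehat R_{\widehat k}+2Q_k\le\widehat R_k+4Q_k$. If $\widehat k>k$, then $|T_{\widehat k}-T_k|\le\widehat R_k+2Q_{\widehat k}\le2\widehat R_k+2Q_k$. In both cases, add $|T_k-T|\le B+Q_k$. □

**Bernstein's inequality** [18]. *Let $\overline W$ be the mean of $n$ i.i.d. variables with $EW_i^2\le v$ and $|W_i|\le B$. For $t>0$,*
$$P\Big\{|\overline W-E\overline W|\ge\sqrt{2vt/n}+4Bt/(3n)\Big\}\le2e^{-t}.$$

We take $t=(2p+1)\ln n$. If $B\le c_\phi n$ and $Q\ge\sqrt{2vt/n}+4Bt/(3n)$, it follows that
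$$E\big[|\overline W-E\overline W|-Q\big]_+^p\le2(2c_\phi n)^pn^{-2p-1}\lesssim n^{-p-1}. \tag{2.1}$$

**Proposition 2.1.** *For $f\in\mathcal F(L)$, any $\alpha$ and any $g$,*
$$E\int_{-L}^L|\widehat h-h|^p\lesssim\Big(\frac{\ln n}n\Big)^{\theta p}(\ln n)^\iota .$$

*Proof.* We follow the level-set method of [3, 8]. Since $|K_j|\le c_\phi2^j$ and $EK_j(x,Z_1)^2\le Mc_\phi2^j$, inequality (2.1) applies with $Q=U_j$. Thus
$$v_n(x):=\max_{j\in\mathcal H}\big[|\widehat h_j(x)-P_jh(x)|-U_j\big]_+$$
satisfies $Ev_n(x)^p\lesssim n^{-p}$. Let $B_j^*:=\max_{j'\in\mathcal H,\,j'\ge j}|P_{j'}h-h|$. Lemma 2.1 yields
$$|\widehat h-h|\le5(W+v_n),\qquad W:=\min_{j\in\mathcal H}(B_j^*+U_j).$$

Let $j_1\le j_2$ be the largest integers with $2^{j_1}\le(n/\ln n)^{1/(2s+1)}$ and $2^{j_2}\le(n/\ln n)^{1/(2\sigma+1)}$. Lemma 1.1 gives $W\lesssim U_{j_2}$. This settles $r=\infty$, where $j_1=j_2$.

For $r<\infty$, Lemma 1.1 also gives $\|B_j^*\|_r\lesssim2^{-js}$. Hence $|\{W>2U_j\}|\le|\{B_j^*>U_j\}|\lesssim U_j^{-r}2^{-jsr}$. Splitting $[-L,L]$ according to the size of $W$, we obtain
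$$\int_{-L}^LW^p\lesssim U_{j_1}^p+\sum_{j=j_1}^{j_2}U_j^{p-r}2^{-jsr}.$$
The sum is geometric, with ratio $2^{(p-r(2s+1))/2}$ and $O(\ln n)$ terms. Its first and last terms are of order
$$\Big(\frac{\ln n}n\Big)^{\frac{sp}{2s+1}}\quad\text{and}\quad\Big(\frac{\ln n}n\Big)^{\frac{\sigma(p-r)+sr}{2\sigma+1}}.$$
This gives the claim in each case of the definition of $\theta$. □

Let $S_\tau:=\{z:|\operatorname{Im}z|<\tau\}$. Part (ii) of the next lemma is a Carleman formula for this strip slit along $E_\Lambda$.

**Lemma 2.2.** *(i) On $\overline{S_\tau}\setminus E_\Lambda$, the function $\Psi$ is holomorphic and $0<\operatorname{Re}\Psi\le1$, with $\operatorname{Re}\Psi=1$ on $\partial S_\tau$. For $t\in E_\Lambda$, one has $\Psi(t\pm i0)=\mp i\vartheta(t)$. Moreover, $\Psi$ is even, and on $[0,\Lambda]$ it decreases strictly from $1-\omega(\Lambda/\tau)$ to $0$.*

*(ii) Let $b$ be bounded and holomorphic in a neighbourhood of $\overline{S_\tau}$, with $\|b(\cdot+iy)\|_2\le B$ for $|y|\le\tau$. For $|x|<\Lambda$,*
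$$\Big|b(x)-\int D(x,t)b(t)dt\Big|\le\frac B{\sqrt{\pi\tau}}\,e^{-\lambda\omega(\Lambda/\tau)}.$$

*Proof.* (i) Use $\cosh(x+iy)=\cosh x\cos y+i\sinh x\sin y$. It shows that $\operatorname{Re}\Xi>0$ in $S_\tau$ and $\operatorname{Re}\Xi=0$ on $\partial S_\tau$. It also shows that $\Xi(z)\in[1,\infty)$ exactly when $z\in E_\Lambda$, and that $\operatorname{Im}\Xi(x+iy)$ has the sign of $xy$. The assertions now follow from two properties of the principal branch. First, $\operatorname{Re}\arccos\xi-\frac\pi2$ has the sign of $-\operatorname{Re}\xi$. Second, $\arccos(\xi\pm i0)=\mp i\operatorname{arccosh}\xi$ for $\xi>1$.

(ii) Apply Cauchy's formula at $x$ to the bounded function $be^{-\lambda\Psi}$ on $(S_\tau\setminus E_\Lambda)\cap\{|\operatorname{Re}z|<R\}$, and let $R\to\infty$. The vertical sides contribute $O(1/R)$. The jump across $E_\Lambda$ is $2ib(t)\sin\lambda\vartheta(t)$. Therefore
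$$b(x)e^{-\lambda\Psi(x)}=\int_{E_\Lambda}\frac{\sin\lambda\vartheta(t)}{\pi(t-x)}b(t)dt+\frac1{2\pi i}\int_{\partial S_\tau}\frac{b(z)e^{-\lambda\Psi(z)}}{z-x}dz .$$
By the Cauchy–Schwarz inequality, the last term has modulus at most $e^{-\lambda}B/\sqrt{\pi\tau}$. Multiply by $e^{\lambda\Psi(x)}$ and use $\Psi(x)\le1-\omega(\Lambda/\tau)$. □

**Proposition 2.2.** *For $f\in\mathcal F(L)$, any $\alpha$ and $g\in\mathcal G_\gamma$,*
$$\sup_{|x|\le L}E|\widehat b(x)-b(x)|^p\lesssim\big(n^{-\omega(L/\gamma)/2}\ln n\big)^p .$$

*Proof.* We may assume that $n$ is large. For $|x|\le L$ we have $\Lambda-|x|\ge1/\ln n$, so
$$|D_k(x,t)|\le\frac{n^{(1-\omega_k)/2}\ln n}\pi,\qquad ED_k(x,Z_1)^2\le\frac{2M}{\pi^2}\,n^{1-\omega_k}\ln n .$$
Thus (2.1) applies with $Q=V_k/2$, and
$$v_n'(x):=\max_k\big[|\widehat b_k(x)-E\widehat b_k(x)|-V_k/2\big]_+$$
satisfies $Ev_n'(x)^p\lesssim n^{-p}$.

Since $|b^{ft}(t)|\le A|f^{ft}(t)|e^{-\gamma|t|}$, Fourier inversion extends $b$ holomorphically to $S_\gamma$. The extension is bounded on each smaller strip, and $\|b(\cdot+iy)\|_2\le A\|f\|_2\le A\sqrt M$. Also $h=b$ on $E_\Lambda$, so $E\widehat b_k(x)=\int D_k(x,t)b(t)dt$.

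The numbers $\tau_k$ decrease in $k$. Let $k_*$ be the first index with $\tau_k<\gamma$, which exists because $\omega_{N-1}=1/N\to0$. Then
$$\omega_{k_*}\ge\omega(\Lambda/\gamma)-\frac1N\ge\omega(L/\gamma)-\frac{1+1/\gamma}{\ln n}. \tag{2.2}$$
From $1/N\le\omega_k\le\frac4\pi e^{-\pi\Lambda/(2\tau_k)}$ we get $1/\tau_k\lesssim\ln N$. For all $k\ge k_*$, Lemma 2.2(ii) now gives
$$|E\widehat b_k(x)-b(x)|\le C\sqrt{\ln N}\,n^{-\omega_k/2}\le V_k/2 .$$
By Lemma 2.1, $|\widehat b(x)-b(x)|\le5(V_{k_*}+v_n'(x))$, and (2.2) finishes the proof. □

We next show how a change in $f$ can be concealed by a change in $g$. Fix $0<L_0\le L$, with $L_0=L$ except in Theorem 1.3(ii). Put $m=\lfloor s\rfloor+3$ and $d=L_0/m$. Let $f_*$ be the $m$-fold convolution of the density
$$f_\circ(x)=c_0e^xI_{[-d,d]}(x).$$
Then $f_*\in C^{m-2}$ is supported in $[-L_0,L_0]$ and is positive in the interior. Set $M_0:=2\max\{\|f_*\|_{B^s_{r,q}},\|f_*\|_\infty\}$. We also write
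$$\Pi_y(x):=\frac y{\pi(x^2+y^2)},\qquad\|\varphi\|_*:=\max_{0\le i\le m}\sup_x(1+x^2)|\varphi^{(i)}(x)| .$$

**Proposition 2.3.** *Let $0<\alpha<1$, and let $\rho$ be a weight with $\rho(t)=O(t)$ at infinity. For every sufficiently large $\Gamma$, one has $\Pi_\Gamma\in\mathcal G(\rho)$, and there is $\delta_0>0$ with the following property. Suppose that $f_*+u$ is a density supported in $[-L,L]$, that $w\in C^m(\mathbb R)$ is real with $\int w=0$, and that*
$$\|u\|_1+\|w\|_*+\sup_t(1+|t|)^me^{\rho(|t|)}|w^{ft}(t)|\le\delta_0. \tag{2.3}$$
*Then there is $g\in\mathcal G(\rho)$ such that the densities $h_0$ and $h_1$ generated by $(f_*+u,\Pi_\Gamma)$ and $(f_*,g)$ satisfy*
$$h_1-h_0=(1-\alpha)(w-u).$$
*If moreover*
$$\int(1+x^2)(w-u)^2dx\le\delta_0/n, \tag{2.4}$$
*then every estimator has $L^p$ risk at least a constant multiple of $\|u\|_p$ at one of these two pairs.*

*Proof.* Let $A'=(1+A)/2$. For large $\Gamma$ we have $\rho(t)\le\ln A'+(\Gamma-1)t$ on $[0,\infty)$, so
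$$\Pi_\Gamma^{ft}(t)=e^{-\Gamma|t|}\le A'e^{-\rho(|t|)}e^{-|t|}. \tag{2.5}$$

Write $\delta_{\{a\}}$ for the point mass at $a$. In the sense of distributions, $f_\circ-f_\circ'=c_0e^d(\delta_{\{d\}}-e^{-2d}\delta_{\{-d\}})$. This measure has the convolution inverse
$$\nu=c_0^{-1}e^{-d}\sum_{k\ge0}e^{-2dk}\delta_{\{-(2k+1)d\}},$$
which has finite moments of all orders. For $\|\varphi\|_*<\infty$, put $\mathcal T\varphi:=\nu^{*m}*(1-\frac{d}{dx})^m\varphi$. Then
$$f_**\mathcal T\varphi=\varphi,\qquad|\mathcal T\varphi(x)|\lesssim\frac{\|\varphi\|_*}{1+x^2},\qquad|(\mathcal T\varphi)^{ft}(t)|\lesssim(1+|t|)^m|\varphi^{ft}(t)| .$$
The middle bound uses $1+x^2\le2(1+z^2)(1+(x-z)^2)$.

Now define
$$\varphi:=\frac{1-\alpha}\alpha w+u*\Pi_\Gamma,\qquad g:=\Pi_\Gamma+\mathcal T\varphi .$$
We have $\int\mathcal T\varphi=\int\varphi=0$. Because $u$ is supported in $[-L,L]$, we also have $\|u*\Pi_\Gamma\|_*\lesssim\|u\|_1$. By (2.3) and (2.5),
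$$|\mathcal T\varphi|\lesssim\delta_0\Pi_\Gamma,\qquad|(\mathcal T\varphi)^{ft}(t)|\lesssim\delta_0e^{-\rho(|t|)}.$$
For small $\delta_0$, the function $g$ is therefore a density in $\mathcal G(\rho)$. Furthermore,
$$h_1-h_0=\alpha\varphi-(1-\alpha)u-\alpha u*\Pi_\Gamma=(1-\alpha)(w-u).$$

Finally, $h_0\ge\alpha(f_*+u)*\Pi_\Gamma\gtrsim(1+x^2)^{-1}$. Hence (2.4) gives $n\chi^2(h_1,h_0)\le1$ for small $\delta_0$, and the two-point bound [22, Theorem 2.2] applies. □

For the last proposition, put
$$\rho_\lambda(t):=\min\{\rho(|t|),\lambda\},\qquad\|\varphi\|_\rho^2:=\frac1{2\pi}\int|\varphi^{ft}(t)|^2e^{2\rho(|t|)}dt .$$
Observe that $(\Pi_y*\rho_\lambda)(0)=yJ(y,\lambda)$. The proof of part (ii) uses the rounding of a counting function, a device from the theory of Beurling–Malliavin multipliers [14, Chapter X].

**Proposition 2.4.** *Let $\rho$ be an unbounded concave weight, let $y,\lambda>0$, and write $J=J(y,\lambda)$.*

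*(i) If $\|\varphi\|_\rho<\infty$, then*
$$\|\varphi\|_{L^2[-L,L]}\le2e^{-y(J-L)}\big(\|\varphi\|_\rho+e^\lambda\|\varphi\|_{L^2(E_L)}\big).$$

*(ii) There is a real even distribution supported in $[-J,J]$ whose Fourier transform $\Phi$ satisfies $\Phi(0)=1$ and*
$$|\Phi(t)|\le(1+|t|)\,e^{2(y+1)J-\rho_\lambda(t)},\qquad t\in\mathbb R .$$

*Proof.* (i) Let $H=(\varphi I_{[-L,L]})^{ft}$. By Plancherel's identity,
$$(2\pi)^{-1/2}\|He^{\rho_\lambda}\|_2\le\|\varphi\|_\rho+e^\lambda\|\varphi\|_{L^2(E_L)}.$$
The function $e^{iLz}H(z)$ is bounded and holomorphic in the upper half-plane. The Poisson inequality therefore gives
$$\ln|H(x+iy)|\le Ly+(\Pi_y*\ln|H|)(x).$$
Both $\Pi_y$ and $\lambda-\rho_\lambda$ are even and nonincreasing on $[0,\infty)$, so $(\Pi_y*\rho_\lambda)(x)\ge yJ$. By Jensen's inequality,
$$|H(x+iy)|^2\le e^{-2y(J-L)}\big(\Pi_y*|He^{\rho_\lambda}|^2\big)(x).$$
Integrate in $x$. Since $H(\cdot+iy)$ is the Fourier transform of $e^{yx}\varphi(x)I_{[-L,L]}(x)$, this bounds the norm of $\varphi$ on $[0,L]$. Reflection gives the same bound on $[-L,0]$.

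(ii) By Pólya's criterion, $1-\rho_\lambda/\lambda$ is a characteristic function. So there is a finite measure $\mu$ on $[0,\infty)$ with
$$\rho_\lambda(t)=\int(1-\cos t\xi)\,\mu(d\xi),\qquad yJ=\int(1-e^{-y\xi})\,\mu(d\xi).$$
Since $ae^{-a}\le1-e^{-a}$, the number $J_0:=\int\xi e^{-y\xi}\mu(d\xi)$ lies in $(0,J]$. Define $\mathcal N$ by $\mathcal N(0)=0$ and
$$\mathcal N'(t)=\frac1\pi\int\xi e^{-y\xi}(1-\cos t\xi)\,\mu(d\xi)\in[0,2J_0/\pi].$$
Then $\mathcal N(t)=J_0t/\pi+O(1)$. Let $t_k$ be the first point with $\mathcal N(t_k)=k$, and put
$$\Phi(z):=\prod_{k\ge1}(1-z^2/t_k^2).$$

For $z=x+i\eta$ with $\eta\ne0$, let $k_z(t):=\ln|1-z^2/t^2|$. We use the classical integrals
$$\int_0^\infty k_z(t)dt=\pi|\eta|,\qquad\int_0^\infty k_z(t)\cos t\xi\,dt=\frac\pi\xi\big(1-e^{-\xi|\eta|}\cos\xi x\big).$$
They give
$$\mathcal U(z):=\int_0^\infty k_z\,d\mathcal N=J_0|\eta|-\int e^{-y\xi}\big(1-e^{-\xi|\eta|}\cos\xi x\big)\mu(d\xi)\le J_0|\eta| .$$
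The function $k_z$ either decreases to $0$, or first decreases and then increases to $0$. The distance from $1$ to the ray through $z^2$ is at least $\min\{1,|\eta/x|\}$. Integration by parts thus yields
$$\ln|\Phi(z)|-\mathcal U(z)=\int_0^\infty(\mathcal N-\lfloor\mathcal N\rfloor)\,k_z'\,dt\le-\inf_tk_z(t)\le\ln\max\{1,|x/\eta|\}.$$

All zeros of $\Phi$ are real, so $|\Phi(x+i\eta)|$ increases with $|\eta|$. Hence $|\Phi(z)|\le(1+|x|)e^{J_0(|\eta|+1)}$ for all $z$, and the Paley–Wiener–Schwartz theorem gives the claim about the support.

Finally, $1-e^{-\xi}\cos\xi x\ge1-\cos\xi x-\xi$, so
$$\mathcal U(x+i)\le2J_0-\int e^{-y\xi}(1-\cos\xi x)\,\mu(d\xi)\le2J_0-\rho_\lambda(x)+2yJ .$$
The bound on the real line follows from $|\Phi(x)|\le|\Phi(x+i)|\le(1+|x|)e^{\mathcal U(x+i)}$. □

## 3. Proofs

*Proof of Theorem 1.1.* (i) Suppose two triples $(\alpha_i,f_i,g_i)$, $i=0,1$, give the same $h$. Then
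$$\varphi:=(1-\alpha_1)f_1-(1-\alpha_0)f_0=\alpha_0f_0*g_0-\alpha_1f_1*g_1$$
has compact support and satisfies $|\varphi^{ft}(t)|\le2Ae^{-\rho(|t|)}$. A nonzero, compactly supported, integrable function has $\int(1+t^2)^{-1}\ln|\varphi^{ft}(t)|dt>-\infty$; see [14, Chapter III]. Hence $\varphi=0$. Integration gives $\alpha_0=\alpha_1$, and then $f_0=f_1$. The real zeros of $f_0^{ft}$ are isolated, so $g_0=g_1$ when $\alpha_0>0$.

(ii) We use an infinite convolution, as in Ingham [12]. Put $i_k=\lceil\rho(2^{k+1})\rceil+k^2$, so that $\sum_ki_k2^{-k}<\infty$. For each $k\ge k_0$, take $i_k$ copies of the uniform density on $[-e2^{-k},e2^{-k}]$, and let $\varphi$ be the convolution of all of them. For large $k_0$, it is supported in $[-L/2,L/2]$.

For $2^k\le|t|\le2^{k+1}$ and $k\ge k_0$, we have $|\varphi^{ft}(t)|\le e^{-i_k}$. Thus $\varphi$ is a smooth density and $|\varphi^{ft}(t)|\lesssim(1+|t|)^{-m-1}e^{-\rho(|t|)}$.

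Convergence of the integral implies $\rho(t)=o(t)$. Apply Proposition 2.3 with $u=w=\delta\varphi'$, where $\delta>0$ is so small that (2.3) holds and $f_*+u\in\mathcal F(L)$. Then $h_0=h_1$ and $u\ne0$. □

*Proof of Theorem 1.2.* Put $a=1-\alpha$, $\widehat a=\int\widehat F$ and $\Delta=\|\widehat F-F\|_p$. Then $|\widehat a-a|\lesssim\Delta$. If $\widehat a\ge a/2$, then
$$\|\widehat f_n-f\|_p\le\frac{\Delta+|\widehat a-a|\,\|f\|_p}{\widehat a}\lesssim\frac\Delta a .$$
Otherwise, $\|\widehat f_n-f\|_p\le M(2L)^{1/p}\lesssim|\widehat a-a|/a$. In both cases,
$$\|\widehat f_n-f\|_p\lesssim\frac{\|\widehat F-F\|_p}{1-\alpha}. \tag{3.1}$$
Since $0\le F\le M$, we have $|\widehat F-F|\le|\widehat h-h|+|\widehat b-b|$ on $[-L,L]$. Propositions 2.1 and 2.2 complete the proof, as their constants do not depend on $\alpha$. □

*Proof of Theorem 1.3.* (i) The class $\mathcal G(\rho)$ contains every density whose Fourier transform is supported close enough to $0$. Fix one such $g$. Then $Z$ is a randomization of $X$, so it suffices to treat direct data.

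Choose $K$ functions $\psi(2^j\cdot-k)$ with disjoint supports in $[-L/2,L/2]$. Add to $f_*$ any subset of them, multiplied by $a=c\sqrt{2^j/n}$. We use two choices of parameters:
$$2^j\sim n^{\frac1{2s+1}},\ \ K\sim2^j;\qquad\text{or, if }r<\infty,\qquad2^j\sim n^{\frac1{2\sigma+1}},\ \ K\sim2^{j(1-(s-\sigma)r)}.$$
In both cases $a\lesssim c$, and the added function has Besov norm $\lesssim a2^{js}(K2^{-j})^{1/r}\lesssim c$. For small $c$, all these functions therefore belong to $\mathcal F(L)$.

Neighbouring hypotheses have $\chi^2$ divergence $\lesssim a^22^{-j}=c^2/n$. Assouad's lemma [22, Theorem 2.12] gives $\mathcal R_n^*(\rho)^p\gtrsim a^pK2^{-j}$. The first choice gives $n^{-sp/(2s+1)}$ and the second gives $n^{-(\sigma(p-r)+sr)/(2\sigma+1)}$. This proves (i).

(ii) Take $\lambda=\frac12\ln n$, $\Lambda=L$ and $\tau=\gamma+1/\lambda$. Put $\omega_*=\omega(L/\tau)$, so that $e^{-\lambda\omega_*}\sim n^{-\omega(L/\gamma)/2}$. Define
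$$\Theta(z):=e^{-\lambda}\cosh\lambda\Psi(z).$$
By Lemma 2.2(i), both boundary values of $\Theta$ on $E_L$ equal $e^{-\lambda}\cos\lambda\vartheta(t)$. By Morera's theorem, $\Theta$ is holomorphic in the whole strip $S_\tau$. It is real on $\mathbb R$, and $|\Theta|\le1$ on $S_\tau$. Moreover, $|\Theta|\le e^{-\lambda}$ on $E_L$, and
$$\tfrac12e^{-\lambda(1-\Psi(x))}\le\Theta(x)\le e^{-\lambda(1-\Psi(x))},\qquad|x|\le L .$$

Uniformly in $\tau\in[\gamma,\gamma+1]$, the function $\Psi$ is Lipschitz near $0$, satisfies $\Psi(x)\lesssim\sqrt{L-|x|}$, and has $\Psi(0)-\Psi(\eta)\ge c(\eta)>0$ for each $\eta\in(0,L)$. Consequently,
$$\begin{aligned}\Theta(x)&\gtrsim e^{-\lambda\omega_*}&&(|x|\le1/\lambda),\\ |\Theta(x)|&\le e^{-\lambda(\omega_*+c(\eta))}&&(|x|\ge\eta),\\ |\Theta(x)|&\lesssim e^{-\lambda}&&(|x|\ge L-\lambda^{-2}).\end{aligned} \tag{3.2}$$
The first two lines show that $\int\Theta e^{-x^2}dx>0$ for large $n$, and that
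$$c_n:=\int x^2\Theta(x)e^{-x^2}dx\Big/\int\Theta(x)e^{-x^2}dx\longrightarrow0 .$$

Put $\delta=\lambda^{-2m-1}$ and
$$w(z):=\delta\,(z^2-c_n)\,\Theta(z)\,e^{-z^2},$$
so that $\int w=0$. Cauchy's estimates on discs of radius $1/(2\lambda)$ give $|w^{(k)}(x+iy)|\lesssim\delta\lambda^ke^{-x^2/2}$ for $|y|\le\gamma$ and $k\le m$. Moving the contour of the Fourier integral to $y=\pm\gamma$, we obtain
$$\|w\|_*+\sup_t(1+|t|)^me^{\gamma|t|}|w^{ft}(t)|\lesssim\delta\lambda^m\to0. \tag{3.3}$$

Choose $\zeta\in C_c^\infty(-L,L)$ with $0\le\zeta\le1$, with $\zeta=1$ on $|x|\le L-\lambda^{-2}$, and with $|\zeta^{(k)}|\lesssim\lambda^{2k}$ for $k\le m$. Set
$$\beta_n:=\int\zeta w,\qquad u:=\zeta w-\beta_nf_* .$$
The last line of (3.2) gives $|\beta_n|=|\int(1-\zeta)w|\lesssim\delta e^{-\lambda}$. Since $w-u=(1-\zeta)w+\beta_nf_*$, it also gives
$$\int(1+x^2)(w-u)^2dx\lesssim\delta^2e^{-2\lambda}=\delta^2/n. \tag{3.4}$$

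We check that $f_*+u=(1-\beta_n)f_*+\zeta w$ lies in $\mathcal F(L)$ for large $n$. Its integral is $1$. The norm constraints hold because $\|\zeta w\|_{C^m}\lesssim\delta\lambda^{2m}\to0$ and $M\ge M_0$. For $|x|\ge L_0/2$, we have $\zeta w\ge0$, because $c_n\to0$ and $\Theta>0$ on $[-L,L]$. For $|x|\le L_0/2$, the function $f_*$ is bounded away from zero while $w\to0$ uniformly. So $f_*+u\ge0$.

By scaling, $\int_{|x|\le1/\lambda}|x^2-c|^pdx\gtrsim\lambda^{-2p-1}$ uniformly in $c\in\mathbb R$. The first line of (3.2) therefore gives
$$\|u\|_p\ge c'\delta\lambda^{-3}e^{-\lambda\omega_*}-C\delta e^{-\lambda}\gtrsim(\ln n)^{-2m-4}n^{-\omega(L/\gamma)/2}.$$

By (3.3), (3.4) and $\|u\|_1\lesssim\delta$, Proposition 2.3 applies for large $n$, with $\rho(t)=\gamma t$ and a large $\Gamma\ge\gamma_1$. Its two pairs satisfy $(f_*,g)\in\mathcal F(L_0)\times\mathcal G_\gamma$ and $(f_*+u,\Pi_\Gamma)\in\mathcal F(L)\times\mathcal G_{\gamma_1}$. This proves (ii). □

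*Proof of Theorem 1.4.* We first record three facts. Divergence of the integral gives $y_n(\Lambda)\to\infty$. Dominated convergence gives $J(\eta\lambda,\lambda)\to0$ as $\lambda\to\infty$ for each $\eta>0$, so $y_n(\Lambda)=o(\ln n)$. Finally, if $\rho(T)=\lambda$ and $a>1$, then $0\le J(y,a\lambda)-J(y,\lambda)\le(a-1)\rho(T)/T$. Hence, for every fixed $a>0$,
$$J(y_n(\Lambda),a\ln n)\to\Lambda. \tag{3.5}$$

*Upper bound.* Let $2^j\sim\sqrt n$ and $\lambda=\frac14\min\{s,1\}\ln n$. By Lemma 1.1,
$$E\|\widehat h_j-h\|_2^2\le\frac{c_\phi2^j}n+\|P_jh-h\|_1\|P_jh-h\|_\infty\lesssim e^{-2\lambda}.$$
Let $\widetilde b$ be the unique minimizer of the strictly convex quadratic functional
$$\mathcal E(\varphi):=\|\varphi\|_\rho^2+e^{2\lambda}\|\varphi-\widehat h_j\|_{L^2(E_L)}^2 .$$
We have $\|b\|_\rho\le A\sqrt M$, and $b=h$ almost everywhere on $E_L$. Therefore $E\,\mathcal E(b)\lesssim1$. From $\mathcal E(\widetilde b)\le\mathcal E(b)$ it follows that
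$$\|\widetilde b-b\|_\rho+e^\lambda\|\widetilde b-b\|_{L^2(E_L)}\le4\,\mathcal E(b)^{1/2}.$$
With $y=y_n(L'')$, Proposition 2.4(i) and (3.5) give
$$E\|\widetilde b-b\|_{L^2[-L,L]}\lesssim e^{-y(L''-L)/2}.$$

Use $\widehat h_j$ and $\widetilde b$ in place of $\widehat h$ and $\widehat b$ in (1.4). Both $\widehat F$ and $F$ are bounded by $M$ and supported in $[-L,L]$, so
$$E\|\widehat F-F\|_p^p\lesssim E\|\widehat F-F\|_2\lesssim e^{-\lambda}+e^{-y(L''-L)/2}.$$
The upper bound follows from (3.1), since $y\to\infty$ and $y=o(\ln n)$.

*Lower bound.* Let $y=y_n(L')$, $\lambda=2\ln n$ and $\eta=(L-L')/3$. By (3.5), $J(y,\lambda)\le L'+\eta$ for large $n$. Take $\Phi$ from Proposition 2.4(ii) and a fixed smooth density $\varphi$ supported in $[-\eta,\eta]$. For a small constant $\delta>0$, define $u$ by
$$u^{ft}(t)=\delta e^{-2(y+1)L}\,it\,\varphi^{ft}(t)\,\Phi(t).$$
Then $u$ is real, is supported in $[-L+\eta,L-\eta]$, has integral zero, and satisfies
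$$|u^{ft}(t)|\lesssim\delta(1+|t|)^{-m-2}e^{-\rho_\lambda(t)}. \tag{3.6}$$
Hence $\|u\|_{C^m}\lesssim\delta$, and $f_*+u\in\mathcal F(L)$ for small $\delta$. Differentiating $u^{ft}$ at $0$ gives $|\int xu(x)dx|=\delta e^{-2(y+1)L}$, so $\|u\|_p\gtrsim\delta e^{-2Ly}$.

Choose $T$ with $\rho(2T)=\lambda$. Then $T\ge1$ for large $n$, and $\rho(T)\ge\ln n$ by concavity. Fix a smooth even function $\Omega$ with $I_{[-1,1]}\le\Omega\le I_{[-2,2]}$, and define $w$ by
$$w^{ft}(t)=u^{ft}(t)\,\Omega(t/T).$$
Thus $w$ is the convolution of $u$ with a rescaled Schwartz function. This gives $\|w\|_*\lesssim\delta$ and $\|(1+x^2)(w-u)\|_2\lesssim\delta$.

On the support of $w^{ft}$ we have $\rho_\lambda(t)=\rho(|t|)$, so (3.6) yields (2.3) for small $\delta$. The function $(w-u)^{ft}$ vanishes on $[-T,T]$, so (3.6) also yields $\|w-u\|_2\lesssim\delta/n$. By the Cauchy–Schwarz inequality,
$$\int(1+x^2)(w-u)^2dx\lesssim\delta^2/n .$$
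Proposition 2.3 now gives $\mathcal R_n^*(\rho)\gtrsim e^{-2Ly_n(L')}$. □

*Proof of Corollary 1.1.* (i) For $0<\gamma'<\gamma$, the class $\mathcal G(\rho)$ is contained in $\mathcal G_{\gamma'}$ with a larger $A$, so Theorem 1.2 applies. If $\gamma=0$, we use instead that the minimax risk is bounded.

For $\gamma'>\gamma$, we have $\rho(t)\le\gamma't+C$. The functions $u,w$ constructed for $\gamma'$ in the proof of Theorem 1.3(ii) then satisfy (2.3) for the weight $\rho$ as well, by (3.3). This gives $\mathcal R_n^*(\rho)\ge n^{-\omega(L/\gamma')/2}(\ln n)^{-C}$. Combine these bounds with Theorem 1.3(i) and let $\gamma'\to\gamma$, noting that $\theta<\frac12$.

(ii) Differentiating twice shows that this weight is concave, so Theorem 1.4 applies. Let $\rho(T)=\ln n$ and $y=y_n(\Lambda)$. Then $y\to\infty$ and $y\le T$ for large $n$. Since $\rho(t)/t$ decreases to $0$,
$$\Lambda=\frac2\pi\int_y^T\frac{\rho(t)}{t^2}dt+o(1)=\frac{2\gamma}\pi\ln\frac{\ln T}{\ln y}+o(1).$$
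Because $\ln T/\ln\ln n\to1$, this gives $\ln y_n(\Lambda)/\ln\ln n\to e^{-\pi\Lambda/(2\gamma)}$. Let $L'$ and $L''$ tend to $L$ in Theorem 1.4. □

## 4. Conclusions

For $\alpha<1$ and a target supported in a known interval, knowledge of $\alpha$ and $g$ in model (1.1) can be replaced by a decay condition on $g^{ft}$. Such a condition identifies $f$ exactly when its logarithmic integral diverges. Under the assumptions of Corollary 1.1, faster than exponential decay gives the error-free exponent, exponential decay gives the exponent $\min\{\theta,\frac2\pi\arctan e^{-\pi L/(2\gamma)}\}$, and slower decay excludes polynomial rates. The exact logarithmic factors in Theorems 1.2 and 1.3 remain open, as does adaptation in the setting of Theorem 1.4.

## Use of AI tools declaration

This article was written by an AI system.
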